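# Selecting a Fixed Fraction of a kNN-LM Datastore Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-device language model can be improved by $k$-nearest-neighbor retrieval (kNN-LM) over a datastore of past cloud interactions, but the device can keep only $L$ of the $N$ key-value pairs. Ding et al. select these pairs with a guarantee close to $1-1/e$, after replacing kNN-LM by a submodular surrogate. We ask what can be guaranteed for kNN-LM itself. We measure the log-likelihood gain on the full datastore, with distinct keys and a fixed $k$. Keeping the $L$ pairs of highest on-device loss, or $L$ random pairs, achieves the ratio $\gamma L/N$ for an explicit $\gamma\in[1/k,1]$. We prove that this constant is optimal: for every fixed $L/N$ and every $\varepsilon>0$, achieving $\gamma L/N+\varepsilon$ is NP-hard, even with a key dimension and a vocabulary size that do not grow with $N$. The core is a gap theorem. It is NP-hard to tell whether a tiny subset supplies $k$ correct neighbors to almost every pair, or whether no subset of any size supplies even one correct neighbor, other than the pair itself, to more than a tiny fraction of the pairs. For $L=N^\beta$ with $0<\beta<1$ and unrestricted dimension and vocabulary, we determine the optimal ratio up to a factor $N^\varepsilon$.

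**Keywords:** kNN-LM; Datastore Subset Selection; Prototype Selection; Hardness of Approximation

## 1 Introduction

Retrieval lets a small language model on a mobile device benefit from the answers of a large model on the cloud. In the design of Ding et al. [6], the device stores past dialogues as key-value pairs and consults them through kNN-LM [12]. Search time grows with the datastore, so only a subset can be kept. Ding et al. choose it to maximize the log-likelihood of all the collected tokens.

Their analysis assumes that every stored pair with the correct token contributes to a prediction, and that the normalizer is a constant. The objective is then monotone and submodular, and greedy selection approximates it within $1-1/e$. Their implementation makes a second simplification. It scores a pair by its *internal gain*, the benefit to its own token, and ignores its *external gain*, the benefit to the other tokens.

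In the deployed model, however, pairs compete for $k$ places. A pair with a wrong token can push a useful pair out, and the objective is neither monotone nor submodular. This raises a basic question: **for the exact kNN-LM objective, how much of the external gain can an efficient algorithm guarantee?**

We show that, when a fixed fraction of the datastore is kept, the answer is none. The internal gain alone gives the best worst-case ratio that any polynomial-time algorithm can achieve. Since a random subset achieves the same ratio in expectation, the problem is *approximation resistant* in the sense of Håstad [10]. With the settings of [6], where $L/N$ is as low as about $1/4$, the guarantee $1-1/e$ must be replaced by a number no larger than $L/N$.

Our contributions are as follows. Throughout, $k$ is fixed and the keys are distinct.

- We determine the exact approximation threshold for every fixed selection ratio $L/N$, assuming P $\ne$ NP. One pass that keeps the pairs of highest loss attains it (Theorems 1 and 3). For $k=1$, the threshold is exactly $L/N$, which also settles the budgeted form of nearest neighbor condensing.
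- We prove a $1-\xi$ versus $\xi$ gap theorem for nearest neighbor retrieval, in a dimension and with a vocabulary that depend only on $k$ and $\xi$ (Theorem 2). It yields a tight hardness result for perplexity under a uniform on-device model (Corollary 1).
- We show that recomputing the losses over $T$ full-scan rounds can lower the worst-case ratio to order $L/(TN)$ when $L\le N/2$ (Proposition 1).
- For $L=N^\beta$ and unrestricted dimension and vocabulary, we show that the optimal ratio is $\max\{1/L,\,L/N\}$ up to a factor $N^\varepsilon$ (Theorem 4).

These are worst-case statements. They do not conflict with the improvements measured in [6] on real dialogues, and we report no experiments.

## 2 Background and Problem

The full datastore $U$ has $N$ pairs $(z_i,y_i)$. The keys $z_i\in\mathbb{Q}^d$ are distinct, and the tokens $y_i$ come from a vocabulary of size $V$. Each pair also carries the probability $p_i\in(0,1]$ that the on-device model assigns to $y_i$ in its context.

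For $S\subseteq U$, let $\mathcal K_i(S)$ be the $\min\{k,|S|\}$ pairs of $S$ nearest to $z_i$ in Euclidean distance, with ties broken by index. Let $\kappa$ be a positive, non-increasing weight function that is continuous at $0$. The choices $\kappa(r)=e^{-r}$ and $\kappa(r)=e^{-r^2/\theta}$ in [6] both qualify. The retrieval probability of the correct token is

$$
q_i(S)=\frac{\sum_{j\in\mathcal K_i(S)}\mathbb 1[y_j=y_i]\,\kappa(\|z_i-z_j\|)}{\sum_{j\in\mathcal K_i(S)}\kappa(\|z_i-z_j\|)},\qquad q_i(\emptyset)=0. \tag{1}
$$

For a mixing weight $\alpha\in(0,1)$, kNN-LM gives $y_i$ the probability $(1-\alpha)p_i+\alpha q_i(S)$. Let $F(S)$ be the sum of the logarithms of these probabilities. The perplexity is $e^{-F(S)/N}$. As in [6], the objective is

$$
f(S)=F(S)-F(\emptyset)=\sum_{i=1}^N\log\bigl(1+w_iq_i(S)\bigr),\qquad w_i=\frac{\alpha}{(1-\alpha)p_i}. \tag{2}
$$

Let $S^*$ maximize $f$ subject to $|S|\le L$, where $1\le L\le N$. An algorithm has *ratio* $r$ if it always returns a feasible $S$ with $f(S)\ge r f(S^*)$.

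We fix an upper bound $p$ on all the $p_i$. The value $p=1$ is always allowed. Define

$$
w=\frac{\alpha}{(1-\alpha)p},\qquad \phi(q)=\log(1+wq),\qquad \gamma=\frac{\phi(1/k)}{\phi(1)}\in[1/k,\,1]. \tag{3}
$$

Thus $\gamma=1$ for $k=1$, and $\gamma\to1$ as $p\to0$ for every $k$.

## 3 Fundamental Design of Selection under the Exact Objective

### 3.1 Selection by On-Device Loss

A stored pair always retrieves itself, whatever else is stored. Algorithm 1 relies on nothing more. It is the offline algorithm of [6] with a single round and a full scan.

**Algorithm 1** Selection by On-Device Loss

**Require:** The stream of pairs with their probabilities $p_i$; the size limit $L$.

1. $S\leftarrow\emptyset$;
2. **for** each arriving pair $i$ **do**
3. &emsp; $S\leftarrow S\cup\{i\}$;
4. &emsp; **if** $|S|>L$ **then** remove a pair with the largest $p_j$;
5. **return** $S$

**Theorem 1.** *(a) Algorithm 1 has ratio $\gamma L/N$. A uniformly random subset of size $L$ has this ratio in expectation. (b) Some single pair has value at least $f(S^*)/L$.*

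*Proof.* If $i\in S$, then $i\in\mathcal K_i(S)$ and $i$ has the largest of at most $k$ weights. Hence $q_i(S)\ge1/k$. The function $u\mapsto\log(1-1/k+e^u/k)$ is convex and vanishes at $0$, so its ratio to $u$ is non-decreasing. Taking $u=\log(1+w_i)$ and using $w_i\ge w$, we get $\log(1+w_i/k)\ge\gamma\log(1+w_i)$. Therefore

$$
f(S)\ge\gamma\sum_{i\in S}\log(1+w_i),\qquad f(S^*)\le\sum_{i=1}^N\log(1+w_i).
$$

The $L$ largest terms make up at least an $L/N$ share of the last sum, and $L$ random terms make up that share in expectation. This proves (a).

For a token $c$, let $G_c=\sum_{i:y_i=c}\log(1+w_i)$. A single pair with token $c$ has value $G_c$. At most $L$ tokens occur in $S^*$, so $f(S^*)\le L\max_cG_c$. This proves (b). □

**Algorithm Analysis.** With a heap, Algorithm 1 takes $O(N\log L)$ comparisons and holds at most $L+1$ pairs. It performs no retrieval and does not need to know $N$.

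### 3.2 Effect of Recomputing the Losses

The offline design of [6] uses $T$ rounds with $L=Tb$. In its full-scan version, each round adds the $b$ unselected pairs to which the current kNN-LM gives the lowest probability. A pair may then be skipped because it is served by a neighbor that a later round displaces.

**Proposition 1.** *Let $T\ge2$ and $b\ge k$. The full-scan rule with $T$ rounds has ratio $\gamma b/N$. With unrestricted dimension and vocabulary, it has no ratio larger than $b/(N-L+b)$.*

For $L\le N/2$, the upper bound is at most $2L/(TN)$. The proof is in Appendix A.3.

## 4 Hardness of Datastore Subset Selection

We first state the gap theorem and derive its consequences. We then construct the hard datastores, and finally treat smaller size limits.

### 4.1 Approximation Resistance

We say that $S$ *solves* pair $i$ if $\mathcal K_i(S)$ consists of $k$ pairs with token $y_i$. We say that $S$ *helps* pair $i$ if $\mathcal K_i(S)$ contains some $j\ne i$ with token $y_i$. Neither notion depends on $\kappa$, $\alpha$ or the $p_i$.

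**Theorem 2.** *Fix $k\ge1$ and $\xi\in(0,1/4)$, and let $V=k\lceil5/\xi\rceil$. There is a constant $d$ such that it is NP-hard to distinguish the following cases for a datastore with $N\ge k/\xi$ distinct keys in $\mathbb Q^d$ and $V$ tokens.*

- *YES: some subset of size at most $\xi N$ solves at least $(1-\xi)N$ pairs.*
- *NO: every subset, of any size, helps at most $\xi N$ pairs.*

The proof is in Section 4.2. The theorem implies that the constant in Theorem 1 cannot be improved.

**Theorem 3.** *Fix $k$, $\alpha$, $\kappa$, $p$, a selection ratio $\rho\in(0,1)$, and $\varepsilon>0$. There are constants $d$ and $V$ such that, unless P $=$ NP, no polynomial-time algorithm has ratio $\gamma\rho+\varepsilon$ for $L=\lfloor\rho N\rfloor$. This holds on datastores with keys in $\mathbb Q^d$, $V$ tokens, and all $p_i=p$.*

*Proof.* Take a datastore from Theorem 2 with a small $\xi\le\rho$, and set all $p_i=p$. Scale the keys down until any two weights differ by a factor of at most $1+\xi$. Scaling changes no set $\mathcal K_i(S)$. In the YES case,

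$$
f(S^*)\ge(1-\xi)N\phi(1). \tag{4}
$$

We claim that every $S$ with $|S|\le L$ that helps at most $\xi N$ pairs satisfies

$$
f(S)\le L\,\phi(1/k)+2\xi N\phi(1). \tag{5}
$$

The helped pairs contribute at most $\xi N\phi(1)$. An unhelped pair outside $S$ contributes $0$. If $|S|<k$, the pairs in $S$ contribute at most $k\phi(1)\le\xi N\phi(1)$. If $|S|\ge k$, an unhelped pair in $S$ has $q_i\le(1+\xi)/k$. By concavity, these pairs contribute at most $L(1+\xi)\phi(1/k)\le L\phi(1/k)+\xi N\phi(1)$. This proves (5).

Choose $\xi$ so that $(\gamma\rho+\varepsilon)(1-\xi)>\gamma\rho+2\xi$. By (4) and (5), an algorithm with ratio $\gamma\rho+\varepsilon$ must help more than $\xi N$ pairs in the YES case. In the NO case it cannot. Counting the helped pairs therefore distinguishes the two cases. □

The same proof rules out randomized algorithms with this expected ratio unless NP $=$ RP. Indeed, $f(S)\le f(S^*)$ always holds, so in the YES case the output violates (5) with probability bounded away from zero.

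For $k=1$ and equal $p_i$, the value $f(S)$ is proportional to the number of points that the nearest neighbor rule on $S$ classifies correctly. Thus, with the dimension and the number of classes part of the input, choosing $\rho N$ prototypes to maximize training accuracy has approximation threshold exactly $\rho$.

The hardness also holds for a model that ignores its context. Suppose the on-device model is uniform, so that $p_i=1/V$ and $w=\alpha V/(1-\alpha)$. Since $q_i\ge1/k$ on $S$, *every* subset of size $L$ has perplexity at most

$$
P_0=\frac{V}{1-\alpha}\Bigl(1+\frac wk\Bigr)^{-L/N},
$$

which is of order $V^{1-L/N}$.

**Corollary 1.** *Fix $k,\alpha,\kappa,\rho$ and $\varepsilon>0$, and let $L=\lfloor\rho N\rfloor$. For arbitrarily large constants $V$, each with a suitable constant $d$, it is NP-hard to distinguish the following cases under the uniform on-device model:*

- *some subset of size at most $\min\{L,\varepsilon N\}$ has perplexity at most $(1+\varepsilon)/\alpha$;*
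- *every subset of size at most $L$ has perplexity at least $(1-\varepsilon)P_0$.*

*Proof.* The perplexity equals $\frac V{1-\alpha}e^{-f(S)/N}$. The YES subset behind (4) has perplexity at most $(1+w)^\xi/\alpha$. In the NO case, (5) gives perplexity at least $(1+w)^{-2\xi}P_0$. Since $w=O(1/\xi)$, we have $(1+w)^\xi\to1$ as $\xi\to0$. □

**Source of the Hardness.** After scaling, the normalizer in (1) is almost constant whenever $|S|\ge k$. The competition for $k$ places is therefore enough to cause the hardness. Moreover, the NO case concerns only which pairs are retrieved. Reweighting the stored pairs, or adapting the temperature or $\alpha$ to the query, cannot give positive retrieval probability to more than $L+\xi N$ pairs.

### 4.2 Design of the Hard Datastores

Our datastores contain a few *anchors* and many *probes*. The anchors encode the choices in a hard problem, and the probes test those choices. Two difficulties arise. The dimension must stay bounded. In addition, probes are themselves candidates for selection, so they must be unable to help one another. The next two lemmas handle these points and are proved in Appendices A.1 and A.2.

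**Lemma 1.** *Suppose that there are $m$ anchors and $n$ probes, and that each probe $i\in\{1,\dots,n\}$ has an ordered, nonempty list of at most $D\le m$ anchors. In polynomial time, one can assign distinct keys in $\mathbb Q^{2D+3}$ to all anchors and probes so that:*

- *(a) each probe is closer to every probe than to any anchor;*
- *(b) probe $i$ is closer to probe $i'$ than to probe $i''$ whenever $|i-i'|<|i-i''|$;*
- *(c) by increasing distance from probe $i$, the anchors on its list come first, in list order. The other anchors follow in a strict order that depends only on the unordered set of listed anchors.*

**Lemma 2.** *Assume Lemma 1(b), and let the probes $1,\dots,n$ carry $V$ tokens in cyclic order. For every $S$, at most $2kn/V$ probes $i$ have another probe with token $y_i$ in $\mathcal K_i(S)$.*

**Label Cover.** An instance consists of a bipartite graph with sides $I$ and $J$, alphabets $\Sigma_I$ and $\Sigma_J$, and a map $\pi_{uv}:\Sigma_I\to\Sigma_J$ for each edge $uv$. An assignment of symbols to vertices satisfies $uv$ if $\pi_{uv}$ sends the symbol of $u$ to the symbol of $v$. We use the following standard consequence of the PCP theorem and parallel repetition [3, 7, 16].

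> For every $\delta>0$ there is a constant $C$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can. This holds for graphs that are regular on each side, with degrees and alphabet sizes at most $C$.

**Design Rationale.** An anchor stands for a symbol at a left vertex. A probe of $u$ wants some anchor of $u$ to be selected, but it is blocked by selected anchors that touch a short random tuple of right-hand symbols. A consistent assignment touches one symbol per right vertex and blocks few probes. If the instance is far from satisfiable, any selection that represents many left vertices touches many symbols and blocks almost all probes.

**Construction.** Put

$$
h=\lceil5/\xi\rceil,\qquad \eta=1/h,\qquad V=kh,\qquad K=k^2h^2+1,\qquad \delta=\eta^2/(2K).
$$

Take a Label Cover instance for this $\delta$. By taking disjoint copies, assume that $|J|\ge kCh$. Let $t$ be the size of the right alphabet, and add unused symbols until $|\Sigma_J|=kht$.

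1. There is an anchor $(u,a,c,r)$ with token $c$ for every $u\in I$, $a\in\Sigma_I$, $c\in[V]$ and $r\in[k]$. It *covers* $(v,\pi_{uv}(a))\in J\times\Sigma_J$ for each edge $uv$.
2. There is a *group* $g=(u,\tau)$ for every $u\in I$ and every tuple $\tau\in(J\times\Sigma_J)^{kt}$. Its *blockers* $B_g$ are the anchors that cover some entry of $\tau$. Let $R_g$ be the anchors with first coordinate $u$ that are not blockers.
3. Each group has one probe $(g,c)$ with token $c$ for every $c\in[V]$. Its list is $B_g$ in index order, then the anchors of $R_g$ with token $c$, then the rest of $R_g$.

Number the probes group by group, so that their tokens are cyclic, and apply Lemma 1. Each list has at most $(ktC+1)\,CVk$ anchors, so the dimension is bounded by a constant, and we pad with zero coordinates if needed. The numbers $m$ of anchors and $n$ of probes are polynomial, and

$$
\frac mn=\frac{k|\Sigma_I|}{(|J||\Sigma_J|)^{kt}}\le\frac{kC}{|J|}\le\eta. \tag{6}
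$$

The datastore has $N=m+n\ge|J|\ge k/\xi$ pairs.

*Proof of Theorem 2.*

**YES case.** Let $(a_u)_{u\in I}$ be the left part of a satisfying assignment. Select the anchors $(u,a_u,c,r)$ for all $u,c,r$. By (6), $|S|\le\eta N$.

The selected anchors cover only one symbol at each right vertex. Hence the fraction of tuples $\tau$ with a covered entry is at most $kt/|\Sigma_J|=\eta$. For every other $\tau$, the group $g=(u,\tau)$ has no selected blocker. The $k$ nearest selected pairs of the probe $(g,c)$ are then $(u,a_u,c,1),\dots,(u,a_u,c,k)$. So $S$ solves at least $(1-\eta)n\ge(1-2\eta)N$ pairs.

**NO case.** Fix any subset $S$, which may contain probes. Call a group $g$ *open* if $S\cap R_g\ne\emptyset$ and $|S\cap B_g|<k$. We first show that at most an $\eta$ fraction of the groups are open.

Let $I'$ be the set of left vertices that have a selected anchor. An open group has $u\in I'$, so we may assume that $|I'|>\eta|I|$. Let $\ell_v$ be the number of symbols at $v\in J$ covered by selected anchors. Let $\beta_v\in[0,1]$ be the fraction of the edges at $v$ that come from $I'$. By regularity, $\sum_v\beta_v>\eta|J|$.

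Give each $u\in I'$ the symbol of one of its selected anchors. Give each $v$ with $\ell_v>0$ a uniformly random covered symbol. Each edge from $I'$ to $v$ is satisfied with probability $1/\ell_v$. Using $\beta_v\ge\beta_v^2$ and the Cauchy–Schwarz inequality, we obtain

$$
\delta\ge\frac1{|J|}\sum_{v:\ell_v>0}\frac{\beta_v}{\ell_v}
\ge\frac{(\sum_v\beta_v)^2}{|J|\sum_v\ell_v}
\ge\frac{\eta^2|J|}{\sum_v\ell_v}.
$$

Thus the selected anchors cover at least $K|J|$ elements of $J\times\Sigma_J$.

Now draw $\tau$ uniformly and reveal it in $k$ blocks of $t$ entries. Suppose that fewer than $k$ selected blockers have been found so far. They cover at most $kC\le|J|$ elements. At least $(K-1)|J|$ elements are therefore covered only by other selected anchors. The next block misses all of them with probability at most

$$
\Bigl(1-\frac{K-1}{kht}\Bigr)^t\le e^{-(K-1)/(kh)}=e^{-kh}\le\frac\eta k.
$$

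By a union bound over the blocks, $|S\cap B_g|\ge k$ with probability at least $1-\eta$. This proves the claim about open groups.

Next consider a group $g$ that is not open. Its $V$ probes have the same set of listed anchors. By Lemma 1(c), they rank all anchors outside $R_g$ in the same order, with $B_g$ first. Either $k$ blockers are selected, or nothing in $R_g$ is selected. In both cases the $V$ probes have the same $k$ nearest selected anchors, or the same smaller set if fewer are selected. These anchors carry at most $k$ tokens, so they help at most $k$ probes of $g$.

We can now count all helped pairs. There are at most $m$ anchors, at most $2kn/V$ probes helped by probes (Lemma 2), at most $\eta n$ probes in open groups, and at most $kn/V$ probes helped by anchors in the other groups. Since $k/V=\eta$, the total is at most $5\eta N\le\xi N$. □

### 4.3 Extension to Smaller Size Limits

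When $L$ is polynomially smaller than $N$, the better of the two rules in Theorem 1 has ratio $\max\{\gamma L/N,\,1/L\}$. This is again essentially optimal.

**Theorem 4.** *Fix $k,\alpha,\kappa,p$ and $\beta\in(0,1)$. Let $L=\lfloor N^\beta\rfloor$ and $\mu=\min\{\beta,1-\beta\}$. Ratio $\Omega(N^{-\mu})$ is achievable in polynomial time. If $d$ and $V$ may grow with $N$, then for every $\varepsilon>0$ no polynomial-time algorithm has ratio $N^{-\mu+\varepsilon}$ unless P $=$ NP.*

The hardest size limit is therefore $L\approx\sqrt N$. The proof is in Appendix A.4.

## 5 Related Work

### 5.1 Datastore Pruning and Submodular Selection

He et al. [11] prune kNN-LM datastores by merging neighbors with the same token. Zhu et al. [19] prune translation datastores according to what the base model already knows. Both are empirical studies. Ding et al. [6] introduce the objective studied here, its submodular surrogate, and selection by internal gain. Wei et al. [17] obtain a submodular objective for nearest neighbor classification under simplifying assumptions of a similar kind.

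For monotone submodular objectives, greedy selection gives $1-1/e$ [15]. For large size limits, the same ratio can be approached on random-order streams [14], even with irrevocable decisions [1]. Theorem 3 shows that no guarantee above $\gamma L/N$ transfers to the exact kNN-LM objective.

### 5.2 Nearest Neighbor Condensing

Hart [9] proposed storing a subset that classifies the entire sample correctly. Finding a smallest such subset is NP-hard [18]. Gottlieb, Kontorovich and Nisnevitch [8], also starting from Label Cover, show that its size is hard to approximate, with bounds in terms of doubling dimension and margin. Those results require every point to be classified correctly. Theorem 2 concerns how many points a subset can get right, and its NO case covers subsets of every size. We know of no earlier tight threshold for this maximization problem.

### 5.3 Techniques from Hardness of Approximation

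Aouad et al. [2] prove that assortment optimization under ranking preferences is as hard as independent set. Our proof of Theorem 4 adapts their idea of placing the neighbors of a vertex before the vertex in a ranking. Counting the covered symbols is familiar from covering versions of Label Cover [13], and the step from covering few symbols to blocking few tuples is close in spirit to minimum union problems [5]. Lemma 1 uses the classical neighborliness of the trigonometric moment curve [4].

Our additions are the anchor and probe reduction with a $1-\xi$ versus $\xi$ gap, the grouping that keeps the vocabulary bounded, and the cyclic layout that makes probes useless to one another.

## 6 Conclusion

We have determined the worst-case approximability of selecting a fixed fraction of a kNN-LM datastore under the exact in-sample objective. Ranking by on-device loss attains the optimal ratio $\gamma L/N$, and so does random selection in expectation. A stronger guarantee must therefore use some property of real keys. Our reduction needs a dimension that grows as $\varepsilon$ shrinks, and it leaves open whether better ratios are possible in a small fixed dimension.

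## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. 2026. Optimal Submodular Secretary and Beyond. arXiv:2611.17292.

[2] A. Aouad, V. Farias, R. Levi, and D. Segev. 2018. The Approximability of Assortment Optimization Under Ranking Preferences. *Operations Research* 66, 6.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof Verification and the Hardness of Approximation Problems. *J. ACM* 45, 3.

[4] C. Carathéodory. 1911. Über den Variabilitätsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen. *Rend. Circ. Mat. Palermo* 32.

[5] E. Chlamtáč, M. Dinitz, and Y. Makarychev. 2017. Minimizing the Union: Tight Approximations for Small Set Bipartite Vertex Expansion. In *SODA*.

[6] Y. Ding, C. Niu, F. Wu, S. Tang, C. Lyu, and G. Chen. 2024. Enhancing On-Device LLM Inference with Historical Cloud-Based LLM Interactions. In *KDD*.

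[7] U. Feige. 1998. A Threshold of ln n for Approximating Set Cover. *J. ACM* 45, 4.

[8] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. 2014. Near-Optimal Sample Compression for Nearest Neighbors. In *NIPS*.

[9] P. Hart. 1968. The Condensed Nearest Neighbor Rule. *IEEE Trans. Inf. Theory* 14, 3.

[10] J. Håstad. 2001. Some Optimal Inapproximability Results. *J. ACM* 48, 4.

[11] J. He, G. Neubig, and T. Berg-Kirkpatrick. 2021. Efficient Nearest Neighbor Language Models. In *EMNLP*.

[12] U. Khandelwal, O. Levy, D. Jurafsky, L. Zettlemoyer, and M. Lewis. 2020. Generalization through Memorization: Nearest Neighbor Language Models. In *ICLR*.

[13] G. Kortsarz. 2001. On the Hardness of Approximating Spanners. *Algorithmica* 30, 3.

[14] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. 2021. Cardinality Constrained Submodular Maximization for Random Streams. In *NeurIPS*.

[15] G. Nemhauser, L. Wolsey, and M. Fisher. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Math. Programming* 14.

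[16] R. Raz. 1998. A Parallel Repetition Theorem. *SIAM J. Comput.* 27, 3.

[17] K. Wei, R. Iyer, and J. Bilmes. 2015. Submodularity in Data Subset Selection and Active Learning. In *ICML*.

[18] G. Wilfong. 1991. Nearest Neighbor Problems. In *SoCG*.

[19] W. Zhu et al. 2022. What Knowledge Is Needed? Towards Explainable Memory for kNN-MT Domain Adaptation. arXiv:2211.04052.

[20] D. Zuckerman. 2007. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## A Analysis and Proofs

### A.1 Proof of Lemma 1

For $j=1,\dots,m$, let $\zeta_j=(1+\mathrm ij)/(1-\mathrm ij)$, where $\mathrm i^2=-1$. These are rational points of the unit circle with distinct real parts. Put

$$
A_j=(\zeta_j,\zeta_j^2,\dots,\zeta_j^{D+1})\in\mathbb C^{D+1}=\mathbb R^{2D+2}.
$$

Every $A_j$ has squared norm $D+1$. A real trigonometric polynomial $P$ of degree at most $D+1$ satisfies $P(\zeta_j)=\text{const}+\langle x,A_j\rangle$ for its coefficient vector $x$. Note that $|\zeta-\zeta_j|^2=2-2\,\mathrm{Re}(\zeta\bar\zeta_j)$ has degree one on the circle.

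Let $\Lambda$ be the set of anchors on a list, and define

$$
P_\Lambda(\zeta)=(1+\lambda\,\mathrm{Re}\,\zeta)\prod_{j\in\Lambda}|\zeta-\zeta_j|^2,\qquad 0<\lambda<1.
$$

This polynomial vanishes at the anchors in $\Lambda$ and is positive at all other anchors. At two different anchors outside $\Lambda$, its values are different affine functions of $\lambda$, because the real parts differ. Each such pair of anchors thus rules out at most one $\lambda$. Take the first $\lambda\in\{s/(m^2+1):1\le s\le m^2\}$ for which all values outside $\Lambda$ are distinct. Then $P_\Lambda$ depends only on $\Lambda$.

Let probe $i$ have the listed set $\Lambda$, and let $\mathrm{rk}_i(j)$ be the position of $j$ on its list. The polynomial

$$
Q_i(\zeta)=\sum_{j\in\Lambda}\mathrm{rk}_i(j)\prod_{j'\in\Lambda\setminus\{j\}}\frac{|\zeta-\zeta_{j'}|^2}{|\zeta_j-\zeta_{j'}|^2}
$$

equals $\mathrm{rk}_i(j)$ at each listed anchor. Choose a rational $\sigma_i>0$ such that $\sigma_i\max_j|Q_i(\zeta_j)|$ is less than half of every gap between distinct values of $P_\Lambda$ at the anchors. Then $P_i=P_\Lambda+\sigma_iQ_i$ orders the anchors exactly as required in (c). Let $x_i$ be its coefficient vector.

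Put $s_1=1/(4n)$, and choose a rational $s_2>0$ with $s_2\max_i\|x_i\|\le s_1/8$. Give anchor $j$ the key $(A_j,0)$ and probe $i$ the key $z_i=(-s_2x_i,\,s_1i)$. Their squared distance is

$$
\|z_i\|^2+(D+1)+2s_2\langle x_i,A_j\rangle,
$$

which increases with $P_i(\zeta_j)$. This gives (c).

The distance between probes $i\ne i'$ lies between $s_1|i-i'|$ and $s_1(|i-i'|+1/4)$. This gives (b), and shows that any two probes are less than $1/4$ apart. Every probe has norm below $1/3$ and every anchor has norm at least $1$, which gives (a). All the numbers are rational and have polynomial bit length. □

### A.2 Proof of Lemma 2

Let $j$ be a selected probe. Let $r_j$ be the difference between the index of the $k$-th selected probe after $j$ and $j$ itself. If there is no such probe, let $r_j=n-j$.

Suppose that $i>j$ and $j\in\mathcal K_i(S)$. By Lemma 1(b), every probe strictly between $j$ and $i$ is closer to $i$ than $j$ is. Fewer than $k$ of them are selected, so $i-j\le r_j$. If $i$ and $j$ also have the same token, then $i-j$ is a positive multiple of $V$. Hence $j$ helps at most $r_j/V$ probes to its right.

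Each step from an index $s$ to $s+1$ lies in the interval $[j,j+r_j]$ for at most $k$ selected probes $j$. Thus $\sum_jr_j\le kn$. The same argument applies to the left, and the total is at most $2kn/V$. □

### A.3 Proof of Proposition 1

The first round selects the $b$ pairs with the smallest $p_i$, and they remain selected. The proof of Theorem 1(a) gives the ratio $\gamma b/N$.

For the upper bound, fix $0<p_1<\min\{p,\alpha\}$ and let $p_0<p_1/2$. The datastore has three kinds of pairs:

- $N-L+b$ *rare* pairs with one common token, orthonormal keys, and probability $p_0$;
- $L-2b$ *far* pairs with keys of norm at least $10$ and probability $p_1/2$;
- $b$ *central* pairs with keys of norm at most $0.1$ and probability $p_1$.

Each far or central pair has a token of its own.

The first round selects $b\ge k$ rare pairs. As long as no central pair is selected, every unselected rare pair is solved and has probability at least $\alpha$. The other unselected pairs have probability below $\alpha$. So the next $T-2$ rounds select the far pairs, and the last round selects the central pairs.

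The central pairs are within distance $1.1<\sqrt2$ of every rare pair. They therefore occupy all $k$ places of each unselected rare pair. With $w_0=\alpha/((1-\alpha)p_0)$, the final value is at most $b\log(1+w_0)$ plus a term independent of $p_0$. A single rare pair has value $(N-L+b)\log(1+w_0)$. Letting $p_0\to0$ completes the proof. □

### A.4 Proof of Theorem 4

The algorithmic claim follows from Theorem 1. For hardness we use Zuckerman's theorem [20]: for every $\varepsilon'>0$, it is NP-hard to approximate the maximum independent set of a $\nu$-vertex graph within a factor $\nu^{1-\varepsilon'}$.

Given such a graph, let $M=\lceil(2k\nu)^{1/\mu}/\nu\rceil$. For each vertex $v$, create $k$ anchors and $M$ probes, all with token $v$ and probability $p$. Each of these probes lists the anchors of the neighbors of $v$, followed by the anchors of $v$. Number the probes so that their tokens are cyclic, and apply Lemma 1. Then $N=\nu(M+k)=\Theta(\nu^{1/\mu})$ and $N^\mu\ge2k\nu$. Since $N\le2\nu M$,

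$$
k\nu\le L\le N^{1-\mu}\le\frac N{2k\nu}\le M.
$$

Let $\iota$ be the independence number. The anchors of a maximum independent set are a feasible subset, and they solve $\iota M$ probes. Hence $f(S^*)\ge\iota M\phi(1)$.

Conversely, take any feasible $S$. Let $H$ be the set of vertices that have a selected anchor, while fewer than $k$ of their neighbors have one. An anchor can help a probe with token $v$ only if $v\in H$. Every pair with $q_i(S)>0$ is selected, is an anchor, is a probe helped by a probe, or is a probe whose token lies in $H$. By Lemma 2,

$$
\frac{f(S)}{\phi(1)}\le L+k\nu+2kM+|H|M\le(|H|+2k+2)M.
$$

The subgraph induced by $H$ has maximum degree below $k$. Greedy selection finds an independent set of size at least $|H|/k$ in it. Taking the better of this set and a single vertex, an algorithm with ratio $r$ yields an independent set of size at least

$$
\max\Bigl\{1,\ \frac{r\iota-2k-2}{k}\Bigr\}\ge\frac{r\iota}{3k+2}.
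$$

For $r=N^{-\mu+\varepsilon}=\Omega(\nu^{-1+\varepsilon/\mu})$, this contradicts Zuckerman's theorem unless P $=$ NP. □
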